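# The Critical Stepsize of a Split Null Point Algorithm with a Product of Resolvents and Its Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oyewole and Mewomo solve a split null point problem and a generalized mixed equilibrium problem by a viscosity algorithm. Its norm-free stepsize is computed from a product of $N$ resolvents and carries a factor $\theta_n<1$. We study how large this factor may be when $N\ge2$. For general maximal monotone operators the limit is $1+1/N$. Suppose instead that the operators in the image space are subdifferentials, that the linear operator is surjective with condition number at most $\kappa$, that each resolvent parameter in the product varies by a factor of at most $N\kappa$, and that $\theta_n\ge1$. We prove that the critical value then exceeds $1+1/N$ by an amount of exact order $1/(N\kappa^2)$. If, in addition, the equilibrium problem and the operators in the domain space are absent, the critical value is
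$$1+\frac1N+\frac{4(N-1)}{3N(N+1)\kappa^2}\bigl(1+O(\kappa^{-1/2})\bigr),$$
uniformly in $N$. A planar example gives the matching divergence. An example in $\mathbb R^3$ shows that the full algorithm does not reach this leading constant.

**Keywords:** split null point problem; self-adaptive stepsize; product of resolvents; condition number; strong convergence

**MSC:** 47H05; 47H09; 47J25; 65K10

## 1. Introduction

Let $L:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The Split Null Point Problem of Byrne et al. [2] asks for a zero of one maximal monotone operator whose image under $L$ is a zero of another. Given maximal monotone operators $A_0,\dots,A_N$ on $H_1$ and $B_1,\dots,B_N$ on $H_2$, we seek a point of
$$\Omega=\bigcap_{j=0}^N A_j^{-1}(0)\ \cap\ L^{-1}\Bigl(\bigcap_{j=1}^N B_j^{-1}(0)\Bigr).$$
The operator $A_0$ may represent a Generalized Mixed Equilibrium Problem (GMEP), as explained in Section 2.

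López et al. [3] removed $\|L\|$ from the stepsize of the CQ algorithm by a rule of Polyak type. Oyewole and Mewomo [1] applied such a rule to a whole product of resolvents. With
$$\Phi_n=J^{B_N}_{\lambda_{N,n}}\cdots J^{B_1}_{\lambda_{1,n}},\qquad \Psi_n=J^{A_N}_{\lambda_{N,n}}\cdots J^{A_1}_{\lambda_{1,n}},$$
their algorithm takes the form
$$\begin{cases}u_n=J^{A_0}_{r_n}x_n,\qquad d_n=(I-\Phi_n)Lu_n,\\[2pt] z_n=u_n-\gamma_nL^*d_n,\qquad \gamma_n=\theta_n\|d_n\|^2/\|L^*d_n\|^2,\\[2pt] x_{n+1}=\alpha_nh(z_n)+(1-\alpha_n)\Psi_nz_n.\end{cases}\tag{1}$$
Here $h$ is a contraction (a gradient in [1]), and $z_n=u_n$ if $L^*d_n=0$. Their strong convergence theorem assumes $\theta_n\in[a,b]\subset(0,1)$.

Existing tools give a wider range. A product of $N$ resolvents is $N/(N+1)$-averaged [4,5], and the self-adaptive Landweber transform preserves constants of strong quasi-nonexpansiveness (see [7]). We therefore regard the range $b<1+1/N$ as known. The composition rule for averagedness is tight [6], so these tools go no further.

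Larger relaxations are known for some iterations without a self-adaptive stepsize. These include alternating projections between two subspaces [8], forward–backward splitting with a quadratic term [9], and Douglas–Rachford splitting for convex functions [10]. Those results do not apply to (1), where $\gamma_n$ depends nonlinearly on the iterate and the parameters change with $n$. This leads to two questions.

1. Can $\theta_n$ exceed $1+1/N$ when the $B_j$ are subdifferentials, as in split feasibility and split minimization?
2. If so, by how much, and how does the answer depend on $L$?

For surjective $L$ and resolvent parameters as in [1], Theorem 1 answers the first question affirmatively. Under the restrictions stated in the abstract, Theorem 2 shows that the gain has exact order $1/(N\kappa^2)$, and it identifies the leading constant when all $A_j$ vanish. Thus any gain over $1+1/N$ requires information about the conditioning of $L$.

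The proof adds to the squared distance from a solution a Moreau envelope on $H_2^N$, taken in a metric that weights the later resolvents slightly more. Moreau envelopes have served as potentials elsewhere, notably in [11]. Our planar example combines the familiar fan of lines with the extremal configuration of the Kantorovich inequality. To our knowledge, the weighted envelope and the resulting thresholds are new.

## 2. Preliminaries

We use the following facts from [12]. For a maximal monotone operator $A$, the resolvent $J^A_\lambda=(I+\lambda A)^{-1}$ is everywhere defined, and $(x-J^A_\lambda x)/\lambda\in AJ^A_\lambda x$. If $0\in A0$, then
$$\langle x-J^A_\lambda x,J^A_\lambda x\rangle\ge0,\qquad \|J^A_\lambda x\|^2\le\|x\|^2-\|x-J^A_\lambda x\|^2.\tag{2}$$
The graph of $A$ is sequentially closed in the weak × strong topology, and $A^{-1}(0)$ is closed and convex. The normal cone $N_Q$ of a nonempty closed convex set is a subdifferential, and all its resolvents equal the projection $P_Q$.

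**Lemma 1** ([13])**.** *Let $C$ be nonempty, closed and convex. Let $F:C\times C\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Then there is a maximal monotone operator $A_0$ whose zeros are the points $x\in C$ with $F(x,\cdot)\ge0$, and for which $J_r^{A_0}x$ is the unique $u\in C$ satisfying*
$$F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$

The GMEP corresponds to the bifunction $F(x,y)+\langle g(x),y-x\rangle+\phi(y)-\phi(x)$. Lemma 1 applies to it when $g$ is monotone and continuous and $\phi:C\to\mathbb R$ is convex and lower semicontinuous. This gives the first step of (1). The choice $F=0$, $g=0$, $\phi=0$ gives $A_0=N_C$.

**Lemma 2** ([14])**.** *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-b_n)a_n+b_n\xi_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$ and $\limsup\xi_n\le0$. Then $a_n\to0$.*

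## 3. Main Result

Throughout, $N\ge2$ and
$$\nu=1+\frac1N,\qquad c_N=\frac{4(N-1)}{3N(N+1)},\qquad\text{so that}\quad \frac49\le Nc_N<\frac43 .$$
We always make the following assumptions.

- $\Omega\ne\emptyset$, and $h$ is a contraction with coefficient $k<1$.
- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- $\inf_n r_n>0$, $\inf_{j,n}\lambda_{j,n}>0$, and $\theta_n\in[a,b]$ with $a>0$.

For $\kappa,\Lambda\ge1$, we call the data **of class $(\kappa,\Lambda)$** if the following also hold.

- $B_j=\partial f_j$, with $f_j$ proper, convex and lower semicontinuous.
- $m^2I\le LL^*\le\kappa^2m^2I$ for some $m>0$.
- $\bar\lambda_j:=\sup_n\lambda_{j,n}\le\Lambda\inf_n\lambda_{j,n}$ for each $j$.

Let $p$ be the unique point with $p=P_\Omega h(p)$. In the convergence proofs we translate $H_1$ by $p$ and $H_2$ by $Lp$. Thus $p=0$ and
$$\langle h(0),x\rangle\le0\qquad(x\in\Omega).\tag{3}$$
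For data of class $(\kappa,\Lambda)$ we take $f_j\ge f_j(0)=0$. We also take $m=1$, because replacing $L$ by $L/m$ and $B_j$ by $m^{-1}B_j(m\,\cdot)$ does not change the iterates. Then $\gamma_n\ge\theta_n/\kappa^2$.

We first consider one iteration and suppress $n$. Put
$$y_0=w=Lu,\qquad y_j=J^{B_j}_{\lambda_j}y_{j-1},\qquad v_j=y_{j-1}-y_j,\qquad \zeta_j=Nv_j-d.$$
Then $\sum v_j=d$ and $\sum\zeta_j=0$. Define
$$R=\|d\|,\qquad S^2=\frac1N\sum_j\|\zeta_j\|^2,\qquad \Pi=\sum_j\langle v_j,y_j\rangle .$$
Every term of $\Pi$ is nonnegative by (2).

**Lemma 3.** *We have*
$$2\langle d,w\rangle=\nu R^2+S^2/N+2\Pi,\tag{4}$$
$$\|z\|^2=\|u\|^2-\gamma\bigl[S^2/N+2\Pi-(\theta-\nu)R^2\bigr].\tag{5}$$

**Proof.** Summing $\|y_{j-1}\|^2-\|y_j\|^2=\|v_j\|^2+2\langle v_j,y_j\rangle$ gives
$$2\langle d,w\rangle-R^2=(R^2+S^2)/N+2\Pi,$$
which is (4). Since $\|z\|^2=\|u\|^2-\gamma(2\langle d,w\rangle-\theta R^2)$, we obtain (5). ∎

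If $L^*d=0$, then (4) forces $R=S=\Pi=0$. The value assigned to $\gamma$ in that case is therefore immaterial below.

By (5), a factor $\theta>\nu$ increases the norm only when $S$ and $\Pi$ are small relative to $R$. The next lemma supplies a second function that decreases in this situation.

**Lemma 4.** *Let the data be of class $(\kappa,\Lambda)$, let $0<\delta\le\frac12$, and put*
$$\Gamma=\frac{(1+\delta)^3\kappa^2}{Nc_N}+\frac{100}{\delta^3}.\tag{6}$$
*There is a function $V:H_1\to[0,\infty)$, independent of $n$, such that $V(0)=0$, $\sqrt V$ is 1-Lipschitz, and at every iteration*
$$V(u)\le2R^2+\frac{S^2}{2\delta}+\frac{16\Lambda}{\delta}\Pi,\tag{7}$$
$$V(z)\le V(u)+\gamma(\theta-\nu)R^2-\frac{\gamma\nu\delta}{6}\Bigl[(1-\delta)R^2-\Gamma S^2-\frac{24\Lambda}{\delta}\Pi\Bigr].\tag{8}$$

**Proof.** *Step 1: construction of $V$.* Let
$$\ell_j=\frac{2j-N-1}{N-1},\qquad \mu_j=\frac{1+\delta\ell_j}{N},\qquad \sigma^2=\frac1N\sum_j\ell_j^2=\frac{N+1}{3(N-1)}=\frac4{9Nc_N}.$$
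Then $0<\mu_j\le2/N$ and $\sum\mu_j=1$. Since $j/N=\nu/2+(N-1)\ell_j/(2N)$,
$$\sum_j\mu_j\frac jN=\frac\nu2\Bigl(1+\frac\delta3\Bigr).\tag{9}$$

Put $G=LL^*$ and $\|w\|_*^2=\langle G^{-1}w,w\rangle$. Then $\|w\|_*\le\|w\|\le\kappa\|w\|_*$. Also $\|Lx\|_*\le\|x\|$, because $L^*G^{-1}L$ is an orthogonal projection.

For $\mathbf s=(s_j)\in H_2^N$, write $\bar s=\sum\mu_js_j$. Define an equivalent Hilbert norm on $H_2^N$ by
$$|||\mathbf s|||^2=\|\bar s\|_*^2+\delta\sum_j\mu_j\|s_j-\bar s\|^2 .$$
It satisfies $|||\mathbf s|||^2\le\sum\mu_j\|s_j\|^2$. Set
$$\mathcal F(\mathbf q)=\sum_jN\mu_j\bar\lambda_jf_j(q_j),\qquad \beta=\frac{3\nu(1+\delta)^3}{4\delta},$$
$$V(x)=\min_{\mathbf q\in H_2^N}\Bigl\{|||(Lx,\dots,Lx)-\mathbf q|||^2+2\beta\mathcal F(\mathbf q)\Bigr\}.$$
The minimum is attained, and $V(0)=0$. For each $\mathbf q\in\operatorname{dom}\mathcal F$, the square root of the expression in braces is 1-Lipschitz in $x$. Hence so is $\sqrt V$.

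*Step 2: proof of (7).* Let $\mathbf w=(w,\dots,w)$, $\mathbf y=(y_1,\dots,y_N)$ and $Y=|||\mathbf w-\mathbf y|||$. We have
$$w-y_j=\frac jNd+e_j,\qquad e_j=\frac1{2N}\Bigl(\sum_{i\le j}\zeta_i-\sum_{i>j}\zeta_i\Bigr),\qquad\|e_j\|\le\frac S2.\tag{10}$$
The numbers $j/N$ have $\mu$-variance at most $1/4$. So (9) and (10) give
$$Y\le\frac R2\sqrt{\nu^2(1+\delta/3)^2+\delta}+\frac S2\le\frac{\nu(1+\delta)R+S}{2},$$
and consequently
$$4Y^2\le\nu^2(1+\delta)^3R^2+(1+\delta^{-1})S^2.\tag{11}$$
Since $v_j\in\lambda_j\partial f_j(y_j)$, we have $\lambda_jf_j(y_j)\le\langle v_j,y_j\rangle$. Hence
$$\mathcal F(\mathbf y)\le2\Lambda\Pi.\tag{12}$$
Now $V(u)\le Y^2+2\beta\mathcal F(\mathbf y)$, and (7) follows from $\nu\le\frac32$ and $\delta\le\frac12$.

*Step 3: comparison with the minimizer.* Let $\mathbf q$ attain the minimum defining $V(u)$. Using the same $\mathbf q$ at $Lz=w-\gamma Gd$, we get
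$$V(z)-V(u)\le\|Lz-\bar q\|_*^2-\|w-\bar q\|_*^2=-\gamma\bigl(2\langle d,w-\bar q\rangle-\theta R^2\bigr).\tag{13}$$

Consider the linear functional
$$Z(\mathbf s)=\sum_j\mu_j\langle\zeta_j,s_j\rangle=\langle\bar\zeta,\bar s\rangle+\sum_j\mu_j\langle\zeta_j,s_j-\bar s\rangle .$$
Because $\bar\zeta=(\delta/N)\sum\ell_j\zeta_j$, we have $\|\bar\zeta\|\le\delta\sigma S$. The norm of $Z$ dual to $|||\cdot|||$ therefore satisfies
$$\|Z\|^2\le(\kappa^2\delta^2\sigma^2+2/\delta)S^2.\tag{14}$$

Put $X=|||\tfrac12(\mathbf w+\mathbf y)-\mathbf q|||$. The optimality condition for $\mathbf q$ bounds $\beta(\mathcal F(\mathbf y)-\mathcal F(\mathbf q))$ from below by the inner product of $\mathbf w-\mathbf q$ and $\mathbf y-\mathbf q$ in this metric. That is,
$$\beta\bigl(\mathcal F(\mathbf y)-\mathcal F(\mathbf q)\bigr)\ge X^2-Y^2/4 .$$
The subgradient inequality and $f_j\ge0$ give $\langle v_j,y_j-q_j\rangle\ge-\bar\lambda_jf_j(q_j)$. Multiplying by $N\mu_j$ and summing, we obtain
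$$\langle d,\bar y-\bar q\rangle+Z(\mathbf y-\mathbf q)\ge-\mathcal F(\mathbf q)\ge-\mathcal F(\mathbf y)+\frac{X^2}\beta-\frac{Y^2}{4\beta}.$$
Here $Z(\mathbf y-\mathbf q)\le\|Z\|X-\frac12Z(\mathbf w-\mathbf y)$, and $X^2/\beta-\|Z\|X\ge-\beta\|Z\|^2/4$. With (12), this yields
$$2\langle d,\bar y-\bar q\rangle\ge Z(\mathbf w-\mathbf y)-\frac\beta2\|Z\|^2-\frac{Y^2}{2\beta}-4\Lambda\Pi.\tag{15}$$

*Step 4: proof of (8).* By (9)–(11),
$$2\langle d,w-\bar y\rangle\ge\nu\Bigl(1+\frac\delta3\Bigr)R^2-RS,\qquad Z(\mathbf w-\mathbf y)\ge-2RS-S^2,\qquad \frac{Y^2}{2\beta}\le\frac{\nu\delta R^2+S^2}{6}.$$
Combining these with (14) and (15), and using $\nu\ge1$, we find
$$\frac6{\nu\delta}\bigl(2\langle d,w-\bar q\rangle-\nu R^2\bigr)\ge R^2-\frac{18RS+7S^2+24\Lambda\Pi}{\delta}-\frac94(1+\delta)^3\Bigl(\kappa^2\sigma^2+\frac2{\delta^3}\Bigr)S^2 .$$
Finally, $18RS/\delta\le\delta R^2+81S^2/\delta^3$ and $81+7\delta^2+\frac92(1+\delta)^3<100$. So the right side is at least the bracket in (8). Substitution in (13) finishes the proof. ∎

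**Theorem 1.** *The sequence $\{x_n\}$ generated by (1) converges strongly to $p=P_\Omega h(p)$ in each of the following cases.*

*(i) $b\le\nu$.*

*(ii) The data are of class $(\kappa,\Lambda)$, $a\ge1$, and*
$$b\le\nu+\frac{10^{-4}}{N\kappa^2+\Lambda}.$$

*(iii) The data are of class $(\kappa,\Lambda)$, $A_0=\dots=A_N=0$, and for some $\delta\in(0,\frac12]$, with $\Gamma$ as in (6),*
$$b<\nu+\frac{1-\delta}{N\Gamma+18\Lambda/\delta}.$$

**Proof.** Below, $M$ and $\varepsilon_0$ denote positive constants independent of $n$.

Put $t_n=\Psi_nz_n$. Let $\Delta_n$ be the sum of the squared lengths of the $N$ resolvent steps from $z_n$ to $t_n$ and of the step from $x_{n+1}$ to $u_{n+1}$. Since $\|t_n\|\le\|z_n\|$ and $x_{n+1}-t_n=\alpha_n(h(z_n)-t_n)$,
$$\|u_{n+1}-z_n\|\le\sqrt{(N+1)\Delta_n}+M\alpha_n(1+\|z_n\|).\tag{16}$$
Write $T_n=\langle h(0),z_n\rangle-(1-k)\|z_n\|^2$. Since $\|t_n-z_n\|\le\sqrt{N\Delta_n}$, we have
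$$\langle h(z_n)-t_n,t_n\rangle\le T_n+M(1+\|z_n\|)\sqrt{\Delta_n}.$$
Together with (2), this gives
$$\|u_{n+1}\|^2\le\|z_n\|^2-\Delta_n+2\alpha_nT_n+M\alpha_n(1+\|z_n\|)\sqrt{\Delta_n}+M\alpha_n^2(1+\|z_n\|^2).\tag{17}$$

We shall choose a function $E$ and a number $\tau\ge0$, with $\|x\|^2\le E(x)\le(1+\tau)\|x\|^2$, such that
$$E(z_{n+1})\le E(z_n)-\varepsilon_0(D_{n+1}+\Delta_n)+2\alpha_nT_n+M\alpha_n^2(1+\|z_n\|^2).\tag{18}$$
Here $D_n=S_n^2+\Pi_n$ in case (i), and $D_n=R_n^2+S_n^2+\Pi_n$ in the other cases.

**Case (i).** Take $E(x)=\|x\|^2$ and $\tau=0$. Whenever $L^*d_n\neq0$ we have $\gamma_n\ge a/\|L\|^2$. So (18) follows from (5), (17) and Young's inequality.

In the other two cases we may assume $\eta:=b-\nu\ge0$. For a number $\omega>0$ to be chosen, put
$$\tau=\frac{6\omega}{\nu\delta},\qquad E(x)=\|x\|^2+\tau V(x).$$
By (5) and (8),
$$E(z)\le E(u)-\gamma\Bigl[\bigl(\omega(1-\delta)-\eta(1+\tau)\bigr)R^2+\Bigl(\frac1N-\omega\Gamma\Bigr)S^2+\Bigl(2-\frac{24\omega\Lambda}\delta\Bigr)\Pi\Bigr].\tag{19}$$
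The Lipschitz property of $\sqrt V$ gives
$$V(u_{n+1})-V(z_n)\le2\sqrt{V(u_{n+1})}\,\|u_{n+1}-z_n\|,\tag{20}$$
and $V(u_{n+1})\le MD_{n+1}$ by (7).

**Case (ii).** Take $\delta=\frac12$ and $\omega^{-1}=2500(N\kappa^2+\Lambda)$. Then $\eta\le\omega/4$, $\tau\le12\omega<0.01$ and $\Gamma\le808\kappa^2$.

Insert (16) into (20) and multiply by $\tau$. The first term of (16) contributes at most
$$\tfrac12\Delta_n+2\tau^2(N+1)V(u_{n+1}).$$
The term $\frac12\Delta_n$ is absorbed by (17). Next, $\tau^2(N+1)\le144N\omega^2$, and $\kappa^2\gamma\ge1$ because $a\ge1$. So by (7), at iteration $n+1$,
$$2\tau^2(N+1)V(u)\le288N\kappa^2\omega^2\gamma V(u)\le0.12\,\gamma\omega\,(2R^2+S^2+32\Lambda\Pi).$$
After this loss, the three coefficients in (19) are at least
$$0.26\,\omega-\frac{1.01\,\omega}4,\qquad \frac1N-809\kappa^2\omega,\qquad 2-52\Lambda\omega .$$
All three are positive. The remaining cross terms are bounded by $M\alpha_n(1+\|z_n\|)\sqrt{D_{n+1}+\Delta_n}$. Young's inequality now gives (18).

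**Case (iii).** Take $\omega^{-1}=N\Gamma+12\Lambda/\delta$. The coefficients of $S^2$ and $\Pi$ in (19) are positive. So is that of $R^2$, since
$$\frac{1+\tau}{\omega}\le N\Gamma+\frac{18\Lambda}\delta.$$
Here $\Delta_n=0$, and (18) follows from (16), (17), (19), (20) and Young's inequality.

**Conclusion in all cases.** By (18),
$$E(z_{n+1})\le\Bigl(1-\frac{1-k}{1+\tau}\alpha_n\Bigr)E(z_n)+\alpha_n\xi_n,$$
where
$$\xi_n=2\langle h(0),z_n\rangle-(1-k)\|z_n\|^2-\frac{\varepsilon_0}{\alpha_n}(D_{n+1}+\Delta_n)+M\alpha_n(1+\|z_n\|^2).$$
Suppose that $\xi_n\ge\varepsilon>0$ along a subsequence. Along it, $z_n$ is bounded and $D_{n+1}+\Delta_n\to0$. We may assume $z_n\rightharpoonup x$. Then $u_{n+1}\rightharpoonup x$ by (16).

At iteration $n+1$, every $v_j$ tends to zero along this subsequence. This is immediate in cases (ii) and (iii). In case (i), $S\to0$ gives $v_i-v_j\to0$ for all $i,j$, and
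$$\|v_2\|^2\le\langle v_2,y_1\rangle\le\Pi+\|v_2-v_1\|\,\|w\|\to0 .$$

Thus all the resolvent steps tend to zero in norm, and their endpoints converge weakly to $x$ or to $Lx$. The resolvent parameters are bounded away from zero, so closedness of the graphs gives $x\in\Omega$. By (3), $\limsup\xi_n\le2\langle h(0),x\rangle\le0$ along the subsequence, a contradiction.

Hence $\limsup\xi_n\le0$, and Lemma 2 gives $E(z_n)\to0$. It follows that $z_n\to0$ and $x_n\to0$. ∎

We now construct divergent sequences. In each construction $h=0$, the resolvent parameters and $\theta_n=\theta$ are constant, and $\{\alpha_n\}$ is any admissible sequence.

**Lemma 5.** *For each $\kappa\ge1$ there are data of class $(\kappa,1)$ in $\mathbb R^2$, with all $A_j=0$, and a number $\vartheta$ such that $\|x_n\|\to\infty$ for a suitable $x_0$ whenever $\theta>\vartheta$. Moreover,*
$$\vartheta-\nu\le\frac{\pi^4c_N}{\kappa^2},\qquad\text{and}\qquad \vartheta-\nu\le\frac{c_N}{\kappa^2}\Bigl(\frac{\arcsin(4/\kappa)}{4/\kappa}\Bigr)^4\quad\text{if }\kappa\ge4 .$$

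**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. For $0<\psi\le\pi/N$, let $B_j$ be the normal cone of the line $\mathbb Re^{ij\psi}$, and put $\rho=e^{i\psi}\cos\psi$. Starting from $w=1$, we have $y_j=\rho^j$, $d=1-\rho^N$ and $\Pi=0$. Define
$$\vartheta=\frac{2\operatorname{Re}d}{R^2}=\nu+\frac{S^2}{NR^2},$$
where the second equality is (4).

Since $|\rho|\le1$ and $|1-\rho|\le\psi$, we have $|v_j-v_l|\le|j-l|\psi^2$. Therefore
$$S^2=\frac12\sum_{j,l}|v_j-v_l|^2\le\frac{N^2(N^2-1)}{12}\psi^4 .$$
With $t=N\psi$, this gives
$$\vartheta-\nu\le\frac{N^2-1}{12N^3}R^2\Bigl(\frac tR\Bigr)^4.\tag{21}$$
The point $\rho^N$ lies on the ray of argument $t$. Hence $R\ge\sin t$ for $t\le\pi/2$, and $R\ge1$ for $\pi/2\le t\le\pi$. In particular, $t/R\le\pi$.

The cosine of the angle between $d$ and $w$ equals $\vartheta R/2$. It tends to $0$ as $\psi\to0$, by (21), and it equals $1$ at $\psi=\pi/N$. Choose $\psi$ so that it equals $2\kappa/(1+\kappa^2)$. Then $R\le4/(\nu\kappa)$, and (21) becomes
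$$\vartheta-\nu\le c_N\kappa^{-2}(t/R)^4.$$
This proves the first bound. If $\kappa\ge4$, then $R<1$ and so $t\le\arcsin R$. The second bound follows because $(\arcsin R)/R$ is increasing.

The vector $(1,\kappa)$ and its image under $\operatorname{diag}(\kappa^2,1)$ also make an angle with cosine $2\kappa/(1+\kappa^2)$. Some orthogonal conjugate $G$ of this matrix therefore maps $d$ to a positive multiple of $w$. Take $L=G^{1/2}$ and $x_0=L^{-1}w$.

Then $Lz_0=w-\gamma_0Gd$ is a real multiple of $w$. Its inner product with $d$ shows that the multiple is $1-2\theta/\vartheta$. By homogeneity,
$$x_{n+1}=(1-\alpha_n)(1-2\theta/\vartheta)x_n .$$
Since $\alpha_n\to0$, the norms tend to infinity when $\theta>\vartheta$. ∎

**Lemma 6.** *Let $\kappa\ge2$ and $\theta>0$, and suppose that*
$$\theta-\nu>\frac{3c_N\theta}{4\nu(\kappa^2-1)}.\tag{22}$$
*Then there are data of class $(\kappa,1)$ in $\mathbb R^3$, with all $A_j$ and $B_j$ normal cones, for which $\|x_n\|\to\infty$ for a suitable $x_0$.*

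**Proof.** Let $L=\operatorname{diag}(\kappa,1,1)$, and let $U$ change the sign of the first coordinate. Choose a unit vector $e=(m_1,m_2,0)$ with $m_1,m_2>0$ and $\|Le\|^2=\nu\kappa^2/2$. Put $\gamma_*=2\theta/(\nu\kappa^2)$. Then $m_2^2=(1-\nu/2)/(1-\kappa^{-2})$, so the right side of (22) equals $\gamma_*m_2^2/(N+1)$.

Let $s$ range over a compact neighbourhood of $s_0=\theta m_1/\nu$ contained in $(m_1,\infty)$. For small $\varepsilon>0$, put $w=(\varepsilon s,0,1)$ and $u=L^{-1}w$. All error terms below are uniform in $s$.

In the plane spanned by $w$ and $e$, take $N$ lines through the origin, obtained from $\mathbb Rw$ by successive turns through $\varepsilon/N$ towards $-e$. Let $y_1,\dots,y_N$ be the successive projections of $w$ onto these lines. Then
$$\langle v_j,y_j\rangle=0,\qquad v_j=\varepsilon e/N+O(\varepsilon^2).$$
Since $s>m_1$, the first coordinates of $v_j$ and $y_j$ are positive for small $\varepsilon$. Hence $\langle v_j,Uy_j\rangle<0$. It follows that $y_j=P_{Q_j}y_{j-1}$, where $Q_j$ is the convex cone generated by $y_j$ and $Uy_j$.

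Take $B_j=N_{Q_j}$. Then $R=\varepsilon+O(\varepsilon^2)$, $S=O(\varepsilon^2)$, $\Pi=0$, $\gamma=\gamma_*+O(\varepsilon)$, and
$$z=\bigl(\varepsilon(s/\kappa-\gamma_*\kappa m_1),\,-\varepsilon\gamma_*m_2,\,1\bigr)+O(\varepsilon^2).$$

The plane through $z$ and the first axis makes the angle $\varepsilon\gamma_*m_2+O(\varepsilon^2)$ with $C=\mathbb R\times\{0\}\times\mathbb R$. Divide this angle into $N+1$ equal parts by planes containing the first axis. Let $A_1,\dots,A_N$ be the normal cones of the intermediate planes, in order, and let $A_0=N_C$. These $N+1$ projections take $z$ to a point $u'=(z^{(1)},0,\varrho)$, where $z^{(1)}$ is the first coordinate of $z$ and $\varrho=1+O(\varepsilon^2)$. Moreover,
$$\|z\|^2-\|u'\|^2=\frac{\varepsilon^2\gamma_*^2m_2^2}{N+1}+O(\varepsilon^3).$$
By (5) and (22), for small $\varepsilon$,
$$\|u'\|^2-\|u\|^2=\varepsilon^2\gamma_*\Bigl(\theta-\nu-\frac{\gamma_*m_2^2}{N+1}\Bigr)+O(\varepsilon^3)>0 .$$

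The quantity
$$\varepsilon^{-1}\bigl(z^{(1)}+\varrho\,\varepsilon s/\kappa\bigr)=2(s-s_0)/\kappa+O(\varepsilon)$$
is continuous in $s$, so it vanishes at some $s$. For this $s$ we have $u'=\varrho Uu$, and hence $\varrho>1$.

All the maps involved are positively homogeneous and commute with $U$. Starting at $x_0=u$, we therefore get $u_{n+1}=(1-\alpha_n)\varrho Uu_n$. Thus $\|x_n\|\ge\|u_n\|\to\infty$. ∎

Let $\Theta=\Theta(N,\kappa,\Lambda)$ be the supremum of the numbers $b\ge1$ such that (1) converges strongly to $p$ for all data of class $(\kappa,\Lambda)$, all starting points and all sequences $\theta_n\in[1,b]$. Define $\Theta^0$ in the same way under the additional restriction $A_0=\dots=A_N=0$.

**Theorem 2.** *Let $N\ge2$, $\kappa\ge1$ and $1\le\Lambda\le N\kappa$.*

*(a) We have*
$$\frac1{20000\,N\kappa^2}\le\Theta-\nu\le\Theta^0-\nu\le\frac{130}{N\kappa^2}.$$

*(b) With an absolute implied constant,*
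$$\Theta^0=1+\frac1N+\frac{4(N-1)}{3N(N+1)\kappa^2}\bigl(1+O(\kappa^{-1/2})\bigr).$$

*(c) For fixed $N$ and $\Lambda$,*
$$\limsup_{\kappa\to\infty}\kappa^2(\Theta-\nu)\le\tfrac34c_N.$$

**Proof.** Part (a) follows from Theorem 1(ii) and Lemma 5, since $\Lambda\le N\kappa^2$ and $4\pi^4/3<130$.

For $\kappa<4$, part (b) follows from (a). For $\kappa\ge4$, take $\delta=\kappa^{-1/2}$ in Theorem 1(iii). Then
$$\frac{c_N}{\kappa^2}\Bigl(N\Gamma+\frac{18\Lambda}\delta\Bigr)\le(1+\delta)^3+118Nc_N\delta\le(1+\delta)^3+158\delta .$$
Together with Lemma 5, this gives
$$\frac{1-\delta}{(1+\delta)^3+158\delta}\le\frac{\kappa^2(\Theta^0-\nu)}{c_N}\le\Bigl(\frac{\arcsin(4/\kappa)}{4/\kappa}\Bigr)^4,$$
which proves (b).

For (c), fix $c>\frac34c_N$. The number $\theta=\nu+c/\kappa^2$ satisfies (22) for all large $\kappa$, so Lemma 6 applies. ∎

Both the subdifferential structure and the bound on the condition number are needed for any gain.

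**Corollary 1.** *The largest $b$ for which (1) converges for all admissible data is $1+1/N$. This remains so if $L=I$ is imposed. It also remains so if, instead, $L$ is only required to be invertible and the $B_j$ are normal cones of lines.*

**Proof.** Sufficiency is Theorem 1(i). The last assertion follows from Lemma 5 as $\kappa\to\infty$.

For $L=I$ on $\mathbb C$, take $A_j=0$, $h=0$, $\lambda_{j,n}=\lambda$ and $B_jw=-i\lambda^{-1}(\tan\psi)w$. Each $B_j$ is skew, hence maximal monotone, and its resolvent is multiplication by $\rho=e^{i\psi}\cos\psi$. With $d$ and $\vartheta$ as in the proof of Lemma 5,
$$x_{n+1}=(1-\alpha_n)(1-\theta d)x_n .$$
We have $|1-\theta d|>1$ when $\theta>\vartheta$, and $\vartheta\to\nu$ as $\psi\to0$ by (21). ∎

## 4. Numerical Example

**Example 1.** Take $N=2$ in Lemma 5 and put $s=\tan\psi$. Direct calculation gives
$$\vartheta=\frac32+\frac{s^2}{2(4+s^2)},\qquad \kappa=\frac{2+(1+s^2)\sqrt{4+s^2}}{s(3+s^2)} .$$
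For $s=1$ the two lines are $\mathbb R(1,1)$ and $\mathbb R(0,1)$, and
$$LL^*=\begin{pmatrix}3&1\\1&2\end{pmatrix},\qquad Lx_0=(1,0),\qquad d_0=(1,-\tfrac12),\qquad \gamma_0=\frac\theta2 .$$
Thus $x_{n+1}=(1-\alpha_n)(1-\frac54\theta)x_n$, which diverges for $\theta>8/5$. Smaller values of $s$ give the following.

| $s$ | $\kappa$ | $\vartheta-3/2$ | $\kappa^2(\vartheta-3/2)$ |
|---|---|---|---|
| $1$ | 1.618 | $1/10$ | 0.2618 |
| $1/2$ | 2.817 | $1/34$ | 0.2333 |
| $1/5$ | 6.728 | $1/202$ | 0.2241 |
| $1/10$ | 13.364 | $1/802$ | 0.2227 |

The last column tends to $c_2=2/9$. By Theorem 2(b), when all $A_j$ vanish and $\Lambda$ is fixed, no choice of Hilbert spaces, convex functions or varying factors $\theta_n\ge1$ gives a smaller limit.

## 5. Conclusions

For $N\ge2$, the bound on the stepsize factor in [1] can be raised to $1+1/N$, and in general no further. For data of class $(\kappa,\Lambda)$ with $\Lambda\le N\kappa$ and $\theta_n\ge1$, the additional range has exact order $1/(N\kappa^2)$. When the domain operators are absent, its leading constant is $c_N$, and $N$ lines in a plane form an asymptotically worst problem. For the full algorithm we have determined the order and shown that the constant is at most $\frac34c_N$. Its exact value remains open.
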